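# Gaussian Processes via Alternating Projection Without the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating projection scales exact Gaussian processes (GPs) to millions of points by solving one block of a fixed partition at a time. In experiments a few epochs suffice for training, even on ill-conditioned kernel matrices. The known guarantee requires on the order of $b/\sigma^2$ epochs, where $b$ is the block size and $\sigma^2$ the noise variance. We give an analysis in which the condition number does not appear. With random block selection and labels drawn from the GP, the area under the normalized mean squared residual curve is exactly one epoch, for every kernel matrix and every partition. Our main theorem shows that the averaged iterate predicts within a constant factor of the exact GP after $O(1+\varepsilon_b/\sigma^2)$ epochs, provided a maximal information gain is below a constant fraction of the sample size. Here $\varepsilon_b$ measures the noise-free error of a single block. A variant with momentum needs the square root of this number, up to a logarithm. When small subsets already predict at the noise level, a constant number of epochs also gives nearly efficient hyperparameter training. Finally, we show that the last iterate can stall far from the optimal error, and that greedy block selection can be polynomially slower than random selection.

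## 1 INTRODUCTION

Exact GP regression on $n$ points requires linear solves with a dense $n\times n$ matrix. Wu et al. (2024) proposed to compute them by alternating projection. The data are split once into blocks of size $b$, the Cholesky factor of each block is cached, and every update solves the equations of one block. On most of their datasets, every training solve stopped at the prescribed minimum of eleven epochs, while conjugate gradients slowed down as the noise variance decreased.

Their convergence theorem does not explain this. It guarantees a constant-factor reduction of the error every $\kappa'$ epochs, where $\kappa'$ is the largest eigenvalue of a diagonal block divided by the smallest eigenvalue of the whole matrix. For a fixed kernel and i.i.d. inputs, $\kappa'$ grows like $b/\sigma^2$. The bound therefore gets worse for the large blocks used in practice. As a worst-case statement it cannot be repaired, because a fixed partition really has slowly decaying error modes (Tu et al., 2017).

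A GP user does not need every error mode to decay. What matters is how many epochs are needed before predictions and hyperparameter estimates are as good as those of the exact GP. This paper bounds that number for arbitrary kernels, using one fixed partition.

**Contributions.**

- We prove an exact conservation law for the residual. It gives a $1/t$ rate after $t$ epochs, for every matrix and partition (Theorem 1).
- We bound the prediction error of the averaged iterate at every test point, for every bounded kernel, input distribution and noise level, including zero noise (Theorem 2). In this bound larger blocks reduce the number of epochs.
- For any fixed dataset, we show that the residual of the averaged iterate is dominated by independent label noise (Theorem 3). This yields near-optimal prediction and nearly efficient training.
- We show that the last iterate has no such guarantee (Theorem 4).
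- We show that the Gauss–Southwell rule has a condition-free rate for large shuffled blocks, but can need nearly $n^{1/3}$ epochs without shuffling (Theorem 5).

All proofs are in the supplementary material.

## 2 SETUP AND BACKGROUND

**Notation.** Let $k$ be a nonzero kernel, $K$ its Gram matrix on inputs $x_1,\dots,x_n$, and $k_x=(k(x_i,x))_{i\le n}$. Let $A=K+\sigma^2\mathrm{Id}$. The indices are partitioned into $m$ blocks, and $b=n/m$. The matrix $D$ is the block diagonal part of $A$. An epoch consists of $m$ block updates, so $T$ updates make $t=T/m$ epochs. The symbol $\preceq$ denotes the semidefinite order.

**Gaussian Process Regression.** We take $f\sim\mathcal{GP}(0,k)$ and observe $y_i=f(x_i)+\sigma\xi_i$ with independent standard normal $\xi_i$. Thus $y\sim\mathcal N(0,A)$. The posterior mean and variance are
$$\mu(x)=k_x^\top A^{-1}y,\qquad v(x)=k(x,x)-k_x^\top A^{-1}k_x .$$
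No predictor of $f(x)$ has mean squared error below $v(x)$.

**Hyperparameter Training.** Let $\dot A$ be the derivative of $A$ in a hyperparameter. The derivative of the negative log likelihood is
$$\ell'=-\tfrac12y^\top A^{-1}\dot AA^{-1}y+\tfrac12\operatorname{tr}(A^{-1}\dot A).$$
Under the model it has mean zero, and its variance is the Fisher information $\mathcal I$.

**Alternating Projection.** The method maintains weights $w$ and the residual $r=y-Aw$, starting from $w=0$. An update on block $I$ adds $A_{I,I}^{-1}r_I$ to $w_I$. We write $w_s$ and $r_s$ for the values after $s$ updates. The *random rule* draws blocks independently and uniformly. The *Gauss–Southwell rule* picks a block maximizing $\|r_I\|$. We assume that $A$ is invertible, except in Theorem 2, where singular blocks are handled by the pseudo-inverse.

## 3 METHOD

**High Level Approach.** Choose vectors $\phi_1,\dots,\phi_n,\phi_x$ in a Euclidean space whose inner products are the covariances of $y_1,\dots,y_n,f(x)$. Then $y_i=\langle\phi_i,g\rangle$ and $f(x)=\langle\phi_x,g\rangle$ for a standard Gaussian vector $g$.

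For an index set $I$, let $V_I=\operatorname{span}\{\phi_i:i\in I\}$. Let $P_I$ be the orthogonal projection onto $V_I$, and let $Q_I=\mathrm{Id}-P_I$. An update on $I$ applies $Q_I$ to the vector $g-\sum_iw_i\phi_i$. After blocks $I_1,\dots,I_s$, therefore,
$$(r_s)_i=\langle\phi_i,M_sg\rangle,\qquad f(x)-k_x^\top w_s=\langle\phi_x,M_sg\rangle,\qquad M_s=Q_{I_s}\cdots Q_{I_1}.\tag{1}$$

The usual analysis bounds $\|M_sg\|$, which decays slowly. We use instead that, for a fixed block sequence,
$$\mathbb E\langle\phi,M_sg\rangle^2=\|M_s^\top\phi\|^2.\tag{2}$$
The right side runs the projections backwards, starting from the quantity we wish to know. That quantity can be written as a short combination of the data, which $g$ cannot.

**Averaging.** We use the random rule and return the average of the iterates.

> **Algorithm 1: Averaged Alternating Projection**
>
> 1. Set $w=0$, $\bar w=0$ and $r=y$.
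> 2. Repeat $T$ times:
>    - Draw a block $I$ uniformly and compute $\delta=A_{I,I}^{-1}r_I$.
>    - Set $w_I\leftarrow w_I+\delta$, $\;r\leftarrow r-A_{:,I}\,\delta$ and $\bar w\leftarrow\bar w+w/T$.
> 3. Return $\bar w$.

**Complexity.** After the blocks are factorized once, an update costs $O(nb)$ operations. The memory is $O(nb)$. Averaging adds one vector.

**Momentum.** When $D$ is invertible, every guarantee below for $\bar w$ also holds for
$$\hat w=(1+1/T)\,(A+D/t)^{-1}y.\tag{3}$$
This system is regularized by a multiple of $D$, so the cached factors still apply.

Accelerated block coordinate descent has the following guarantee (Nesterov, 2012; Q. Lin et al., 2015). If $H$ dominates $\theta$ times its block diagonal part, then $s$ updates from zero give $\mathbb E\|w-w^*\|_H^2\le2(1-\sqrt\theta/m)^s\|w^*\|_H^2$, where $w^*=H^{-1}y$ and $\|w\|_H^2=w^\top Hw$.

For $H=A+D/t$ we have $\theta=1/(t+1)$, $\mathbb E\|w^*\|_H^2\le n$, and $(k_x^\top w)^2\le k(x,x)\|w\|_H^2$. For $t\ge1$, the prediction of $\hat w$ can thus be computed to mean squared error $\epsilon\,k(x,x)$ in $O(\sqrt t\log(n/\epsilon))$ epochs.

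## 4 CONVERGENCE

### 4.1 A Conservation Law for the Residual

**Theorem 1.** *Fix any positive definite $A$ and any partition. Under the random rule, the matrices $\Sigma_s=\mathbb E\,r_sr_s^\top$ satisfy $\Sigma_0\succeq\Sigma_1\succeq\cdots$ and*
$$\sum_{s=0}^\infty\Sigma_s=\frac m2\,(A+D).$$
*Moreover,*
$$\frac1m\sum_{s=0}^\infty\frac{\mathbb E\|r_s\|^2}{\mathbb E\|y\|^2}=1\qquad\text{and}\qquad\mathbb E\|r_T\|^2\le\frac{\mathbb E\|y\|^2}{t+1/2}.$$

Conditioning and block size change the shape of the residual curve but not its area. A long plateau must therefore be a low one.

The rate $1/t$ is optimal. For two single-point blocks with unit variances and correlation $\varrho$, direct calculation gives $\mathbb E\|r_T\|^2=(1-\varrho^2)\big(\frac{1+\varrho^2}2\big)^{T-1}$. This is at least $1/(2T)$ when $\varrho^2=1-1/T$.

### 4.2 Prediction

Let the inputs be i.i.d., and let $k$ be bounded and measurable with separable reproducing kernel Hilbert space $\mathcal H$. Put $\psi_x=k(x,\cdot)$ and $C=\mathbb E\,\psi_{x_1}\otimes\psi_{x_1}$. For $c\ge0$ define
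$$\omega(c,x)=\langle\psi_x,(\mathrm{Id}+cC)^{-1}\psi_x\rangle,\qquad\omega(c)=\sup_x\omega(c,x),\qquad\gamma(c)=\int_0^c\omega(s)\,ds.$$
The quantity $\omega(c,x)$ is the posterior variance after observing the whole input distribution with total precision $c$. With an average in place of the supremum, $\gamma(c)$ would equal $\log\det(\mathrm{Id}+cC)$, so we call it the maximal information gain.

**Theorem 2.** *Split the inputs into $m$ consecutive blocks of even size $b$. Let $\sigma\ge0$ and $T\ge m$. If $c>0$ satisfies*
$$\gamma(c)+2\sigma^2c\le\frac n{16}\qquad\text{and}\qquad\gamma\!\left(\frac{4c}T\right)\le\frac b8,$$
*then for every test point $x$,*
$$\mathbb E\,\big(f(x)-k_x^\top\bar w\big)^2\le16\,\omega(c,x).$$

The first condition limits the precision by the amount of data. The second lets the precision grow linearly in $T$, at a rate set by what one noise-free block can learn. The proof uses only $\mathbb E\,gg^\top\preceq\mathrm{Id}$, so the bound also holds for any fixed $f$ with $\|f\|_{\mathcal H}\le1$.

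Define $\varepsilon_b$ by $\gamma(b/\varepsilon_b)=b/8$. It is nonincreasing in $b$. By Lemma 2 in the supplement, it bounds the mean squared error of noise-free GP interpolation from $b$ points.

**Corollary 1.** *Suppose $\sigma>0$ and $\gamma(n/(64\sigma^2))\le n/32$. If $t\ge\max\{1,\varepsilon_b/(16\sigma^2)\}$, then for every $x$,*
$$\mathbb E\,\big(f(x)-k_x^\top\bar w\big)^2\le2^{10}\,\mathbb E\,v(x).$$

Thus $O(1+\varepsilon_b/\sigma^2)$ epochs replace $b/\sigma^2$. Using (3), the count is $O(1+\sqrt{\varepsilon_b}/\sigma)$ up to a logarithm.

**Matérn Kernels.** Take smoothness $\nu$ and an input density bounded below on $[0,1]^d$. Put $\alpha=1+2\nu/d$. The Sobolev interpolation inequality $\|h\|_\infty\lesssim\|h\|_{\mathcal H}^{1/\alpha}\|h\|_{L^2}^{1-1/\alpha}$ gives
$$\omega(c,x)=\sup_h\frac{h(x)^2}{\|h\|_{\mathcal H}^2+c\,\mathbb E\,h(x_1)^2}\lesssim c^{1/\alpha-1}.$$
Theorem 2 then applies with $c\asymp\min\{n/\sigma^2,\;n^\alpha,\;Tb^\alpha\}$.

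- For fixed $\sigma>0$, the error is $O(n^{-2\nu/(2\nu+d)})$ after $O(1+b^{-2\nu/d}/\sigma^2)$ epochs.
- For $\sigma=0$, the error is $O(n^{-2\nu/d})$ after $O((n/b)^{2\nu/d})$ epochs.

### 4.3 Fixed Datasets and Training

The next result makes no assumption on the inputs, and it can bring the constant factor close to one. A *shuffled partition* assigns each point to one of the $m$ blocks independently and uniformly. It is drawn once.

**Theorem 3.** *Fix any inputs, use a shuffled partition, and let $q$ be an integer with $1\le q\le t$. Let $e_i=\mathbb E\operatorname{Var}(y_i\mid y_S)$, where $S$ contains each index other than $i$ independently with probability $1/(2mq)$. Then $\bar r=y-A\bar w$ satisfies*
$$\mathbb E\,\bar r\bar r^\top\preceq\frac{16}q\operatorname{diag}(e_1,\dots,e_n).$$

So $\bar w$ is the exact solution for perturbed labels. In every direction, the perturbation is no larger than independent noise of variance $16e_i/q$.

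For training, draw independent probes $z_1,\dots,z_l\sim\mathcal N(0,A)$. Solve for them with the same block sequence as for $y$, obtaining $\bar w^{(1)},\dots,\bar w^{(l)}$. Estimate $\ell'$ by
$$\tilde\ell'=-\frac12\bar w^\top\dot A\bar w+\frac1{2l}\sum_{j=1}^l\bar w^{(j)\top}\dot A\bar w^{(j)}.$$

**Corollary 2.** *In the setting of Theorem 3, let $\sigma>0$ and $\eta=16\max_ie_i/(q\sigma^2)$. Then:*

1. *$\mathbb E(f(x)-k_x^\top\bar w)^2\le(1+\eta)\,v(x)$ for every $x$.*
2. *$\mathbb E\,\tilde\ell'=0$ and $\mathbb E(\tilde\ell'-\ell')^2\le(27\eta+2/l)\,\mathcal I$ for every hyperparameter.*

By part 2, the squared correlation of $\tilde\ell'$ with $\ell'$ is at least $1-27\eta-2/l$. This correlation is the efficiency of the estimating equation $\tilde\ell'=0$ relative to maximum likelihood (Godambe, 1960).

As an example, suppose each $x_i$ has at least $pn$ other inputs $x_j$ with $\operatorname{Var}(f(x_i)-f(x_j))\le\sigma^2$. Predicting $y_i$ by one such $y_j$ shows that $e_i\le3\sigma^2+A_{ii}e^{-pb/(2q)}$. For integer $t$ and all sufficiently large blocks, this gives $\eta\le64/t$, whatever the values of $n$ and $\kappa'$.

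### 4.4 The Last Iterate

**Theorem 4.** *Let $\sigma>0$ and fix a block sequence that does not depend on $y$. Suppose its last block $I$ occurs $N$ times. Let $v_I(x)$ be the posterior variance given that block alone. If $Nv_I(x)\le k(x,x)/8$, then*
$$\mathbb E\,\big(f(x)-k_x^\top w_T\big)^2\ge\frac{\sigma^2\,k(x,x)}{3\,\lambda_{\max}(A_{I,I})}.$$

For the constant kernel $k=1$ with $\sigma\le1$, the last iterate under the random or cyclic rule keeps an error of order $\sigma^2/b$ for order $b/\sigma^2$ epochs. The averaged iterate reaches the optimal order $\sigma^2/n$ much earlier. By Corollary 1, one epoch suffices once $b\gtrsim\log(2/\sigma)$.

## 5 BLOCK SELECTION

The Gauss–Southwell rule makes the block sequence depend on the labels, so (2) no longer applies. Its behavior depends on how the partition was chosen.

**Theorem 5.** *Run alternating projection with the Gauss–Southwell rule.*

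1. *Suppose $A_{ii}\le1$ for all $i$, the partition is shuffled with $m\le n$, and $t\ge4\log n$. With probability $1-O(1/n)$,*
$$\min_{s\le T}\frac{\|r_s\|^2}n=O\!\left(\sqrt{\frac{\log n}t}+\frac{t\,n\log^2n}{b^2}\right).$$
2. *For infinitely many $n$, there are a matrix $A$ with diagonal in $[1/25,1]$ and a partition into equal blocks with the following property. With probability at least $0.9$, we have $\|r_s\|\ge0.1\|y\|$ throughout the first $\Omega((n/\log n)^{1/3})$ epochs.*

*All implied constants are absolute.*

Part 1 gives $\|r_s\|^2\le\epsilon^2n$ within $O(\epsilon^{-4}\log n)$ epochs whenever $b^2\gtrsim n\epsilon^{-6}\log^3n$. On the instance of part 2, the random rule reaches any fixed tolerance in $O(1)$ epochs, by Theorem 1.

## 6 RELATED WORK

Wu et al. (2024) derive their rate from the analysis of greedy coordinate descent (Nutini et al., 2015). Tu et al. (2017) show that a fixed partition can be much slower than freshly sampled blocks. Dereziński et al. (2025) obtain fast, high-precision convergence with cached blocks, using a randomized Hadamard transform and a larger pool of blocks.

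The closest result is by Rathore et al. (2025). They prove a condition-free rate for the GP posterior mean along the leading spectral directions, using averaged sketch-and-project with fresh determinantal blocks. Theorems 2 and 3 use one partition and no spectral preprocessing, and they control the error at every test point. Amsel et al. (2026) list the comparison of such methods with Krylov solvers among current open questions.

For block Kaczmarz methods, Goldshlager et al. (2025) study averaging, and Dereziński and Dong (2026) prove worst-case last-iterate rates. Theorem 1 is an identity for random right-hand sides. Its potential function is the standard one for randomized coordinate descent (Nesterov, 2012; Lu and Xiao, 2015), applied here to the reversed process.

Optimal statistical rates are known for averaged stochastic gradients (Bach and Moulines, 2013; Dieuleveut and Bach, 2016), divide-and-conquer regression (Zhang et al., 2015), and Nyström methods (Rudi et al., 2017). The last two use subproblems at least as large as the effective dimension of the full problem. Theorem 2 allows any even block size.

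Potapczynski et al. (2021) document the bias of training with truncated solves. Stein et al. (2013) study the efficiency of stochastic score equations. Probes drawn from the model were proposed by J. A. Lin et al. (2024).

Three further ideas in our proofs come from earlier work. Lemma 1 uses the stable splitting inequality for additive Schwarz methods (Xu, 1992). The recursion in Lemma 2 resembles the learning curve approximations of Sollich and Halees (2002) and the analysis of randomly pivoted Cholesky (Chen et al., 2025). Moving a vector by many nearby projections, as in Theorem 5, is a known device (Kopecká and Paszkiewicz, 2017; Evron et al., 2022).

## 7 CONCLUSION

Alternating projection on a fixed partition can be a slow linear solver and still be a fast statistical procedure. With averaging, the number of epochs needed to match the exact GP is controlled by the ratio of single-block error to noise variance.

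The results have limits. The prediction and training guarantees are in expectation, and they do not cover Gauss–Southwell selection. Corollary 2 requires probes drawn from the model, and does not cover the Rademacher probes used by Wu et al. (2024). We do not prove that the epoch count in Corollary 1 is necessary for every kernel. We also do not know whether part 1 of Theorem 5 extends to blocks much smaller than $\sqrt n$.

# Supplementary Material

## A Proof of Theorem 1

For $a\in\mathbb R^n$ write $\phi_a=\sum_ia_i\phi_i$, so that $\|\phi_a\|^2=a^\top Aa$. For a block $J$ we have $Q_J\phi_a=\phi_{a-\Delta}$, where $\Delta$ is supported on $J$ and $\Delta_J=A_{J,J}^{-1}(Aa)_J$.

Start from $a^{(0)}=a$ and repeat this step with independent uniform blocks. An i.i.d. sequence has the same law as its reversal, so (1) and (2) give
$$a^\top\Sigma_sa=\mathbb E\,\|a^{(s)}\|_A^2 .$$
Projections do not increase norms, so $\Sigma_{s+1}\preceq\Sigma_s$.

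The definition of $\Delta$ gives $a^\top A\Delta=\Delta^\top A\Delta=\Delta^\top D\Delta$ and $a^\top D\Delta=a_J^\top(Aa)_J$. Therefore
$$\|a-\Delta\|_{A+D}^2=\|a\|_{A+D}^2-2a_J^\top(Aa)_J .$$
The average of $a_J^\top(Aa)_J$ over blocks is $\|a\|_A^2/m$. Telescoping yields
$$\frac2m\sum_{s<T}a^\top\Sigma_sa+\mathbb E\|a^{(T)}\|_{A+D}^2=a^\top(A+D)a.\tag{4}$$

The series converges, so $\mathbb E\|a^{(T)}\|_A^2\to0$. Since $A$ is positive definite, the second term of (4) also tends to zero. This proves the matrix identity.

By monotonicity, (4) also gives $(2t+1)\Sigma_T\preceq A+D$. The two scalar statements follow by taking traces, since $\operatorname{tr}D=\operatorname{tr}A=\mathbb E\|y\|^2$. ∎

## B Averaging

Let $\bar P=\frac1m\sum_IP_I$, $\bar Q=\mathrm{Id}-\bar P$ and $\tau=1/t=m/T$. For $\bar w$, identity (1) holds with $M=\frac1T\sum_{s=1}^TM_s$.

For $\hat w$, let $\Phi$ have rows $\phi_i^\top$. Then $\Phi^\top D^{-1}\Phi=m\bar P$, and so $\Phi^\top(A+\tau D)^{-1}\Phi=T\bar P(\mathrm{Id}+T\bar P)^{-1}$. Hence (1) holds with $M=\bar Q(\mathrm{Id}+T\bar P)^{-1}$.

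In both cases $\|M\|\le1$. Sections C and D use only this fact and the next lemma.

**Lemma 1.** *Fix the inputs and the partition. For every vector $\phi$ we have $\mathbb E\|M^\top\phi\|^2\le4W(\phi)$, where*
$$W(\phi)=\min_{u_I\in V_I}\Big\{\Big\|\phi-\sum_Iu_I\Big\|^2+\tau\sum_I\|u_I-\phi/m\|^2\Big\}.$$

*Proof.* For $\bar w$, set $F=\frac1T\sum_{i=1}^T\bar Q^i$. Define $h_0=0$ and $h_j=Q_{I_{T+1-j}}(h_{j-1}+\phi)$. Then $h_T=TM^\top\phi$ and $\mathbb Eh_j=\sum_{i=1}^j\bar Q^i\phi$. The block used at step $j$ is independent of $h_{j-1}$, so
$$\mathbb E\|h_j\|^2=\mathbb E\langle h_{j-1}+\phi,\bar Q(h_{j-1}+\phi)\rangle\le\mathbb E\|h_{j-1}\|^2+2T\langle\phi,F\phi\rangle.$$
Summing over $j$ gives $\mathbb E\|M^\top\phi\|^2\le2\langle\phi,F\phi\rangle$. For $\hat w$, the same inequality holds with $F=M$.

In both cases $0\preceq F\preceq\mathrm{Id}$. On the span of the $\phi_i$, the operator $\bar P$ is invertible and $F\preceq T^{-1}(\bar P^{-1}-\mathrm{Id})$.

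Let $u=\sum_Iu_I$ with $u_I\in V_I$. For every $h$,
$$\langle u,h\rangle^2=\Big(\sum_I\langle u_I,P_Ih\rangle\Big)^2\le m\langle h,\bar Ph\rangle\sum_I\|u_I\|^2.$$
Taking $h=\bar P^{-1}u$ gives $\langle u,\bar P^{-1}u\rangle\le m\sum_I\|u_I\|^2$. Thus
$$\langle u,Fu\rangle\le\frac1T\Big(m\sum_I\|u_I\|^2-\|u\|^2\Big)=\tau\sum_I\|u_I-u/m\|^2\le\tau\sum_I\|u_I-\phi/m\|^2 .$$
The lemma follows from $\langle\phi,F\phi\rangle\le2\|\phi-u\|^2+2\langle u,Fu\rangle$. ∎

## C Proofs of Theorem 2 and Corollary 1

The next lemma replaces a random batch by the whole input distribution, at the price of a ridge penalty.

**Lemma 2.** *Let $B$ be a bounded, positive, invertible operator on $\mathcal H$ that commutes with $C$. Let $\Psi$ be a continuous quadratic function on $\mathcal H$ whose quadratic part is at most $\langle h,Bh\rangle$. Put*
$$\rho(s)=2\sigma^2+\sup_x\langle\psi_x,B(\mathrm{Id}+sBC)^{-1}\psi_x\rangle .$$
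*If $x_1,\dots,x_N$ are i.i.d. inputs and $c>0$ satisfies $\int_0^c\rho\le N/2$, then for every $z\in\mathcal H$,*
$$\mathbb E\inf_{a\in\mathbb R^N}\Big\{\Psi\Big(\sum_ia_i\psi_{x_i}\Big)+2\sigma^2\|a\|^2\Big\}\le\Psi(C^{1/2}z)+\|z\|^2/c .$$

*Proof.* Bound $\Psi$ from above by the quadratic function with quadratic part $B$ that is tangent to it at $C^{1/2}z$. Then replace $\psi_x$ by $B^{1/2}\psi_x$ and $C$ by $BC$. After dropping a constant, we may assume $B=\mathrm{Id}$ and $\Psi(u)=\|u-h\|^2$ for some $h$.

The infimum using the first $i$ points equals $\langle h,Z_ih\rangle$. Here $Z_0=\mathrm{Id}$, and with $\psi=\psi_{x_{i+1}}$ and the convention $0/0=0$,
$$Z_{i+1}=Z_i-\frac{Z_i\psi\otimes Z_i\psi}{2\sigma^2+\langle\psi,Z_i\psi\rangle}.$$

Set $s_0=0$ and $s_{i+1}=s_i+1/\rho(s_i)$. We show by induction that $\mathbb EZ_i\preceq(\mathrm{Id}+s_iC)^{-1}$. Write $Z=\mathbb EZ_i$ and $X=C/\rho(s_i)$. For fixed $\psi$ and any $u$, Cauchy–Schwarz and the induction hypothesis give
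$$\mathbb E\frac{\langle u,Z_i\psi\rangle^2}{2\sigma^2+\langle\psi,Z_i\psi\rangle}\ge\frac{\langle u,Z\psi\rangle^2}{\rho(s_i)} .$$
Averaging over $\psi$ yields $\mathbb EZ_{i+1}\preceq Z-ZXZ$. Completing the square shows that, for every $p\in\mathcal H$,
$$\langle u,(Z-ZXZ)u\rangle\le\|Z^{1/2}(u-X^{1/2}p)\|^2+\|p\|^2 .$$
On the right, replace $Z$ by its upper bound $(\mathrm{Id}+s_iC)^{-1}$ and minimize over $p$. The result is $\langle u,(\mathrm{Id}+s_iC+X)^{-1}u\rangle$, which completes the induction.

Next we show $s_N\ge c$. Every eigenvalue $\lambda$ of $C$ is at most $\rho(0)$, so $(s+1/\rho(0))/(1+s\lambda)$ is nondecreasing in $s$. Hence $(s+1/\rho(0))\rho(s)$ is nondecreasing and at least one.

It follows that $s+1/\rho(0)$ at most doubles on $[s_i,s_{i+1}]$, so $\rho\ge\rho(s_i)/2$ on that interval. Each interval contributes at least $1/2$ to $\int\rho$. Therefore $\int_0^{s_N}\rho\ge N/2$ and $s_N\ge c$.

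Finally, $\langle h,(\mathrm{Id}+cC)^{-1}h\rangle=\min_z\{\|C^{1/2}z-h\|^2+\|z\|^2/c\}$. ∎

**Proof of Theorem 2.** Take $\phi_i=(\psi_{x_i},\sigma\mathbf 1_i)$ and $\phi_x=(\psi_x,0)$ in $\mathcal H\oplus\mathbb R^n$, where $\mathbf 1_i$ is the $i$-th unit vector. Split block $j$ into two halves, numbered $j$ and $m+j$. The second halves will share the target equally, and the first halves will correct their errors. Define
$$\mathcal J(h_1,\dots,h_{2m})=\Big\|\psi_x-\sum_jh_j\Big\|^2+\tau\sum_{j\le m}\|h_j\|^2+\tau\sum_{j>m}\|h_j-\psi_x/m\|^2 .$$

Positive numbers $c_1,\dots,c_{2m}$ are chosen below. For $0\le j\le2m$, let $L_j$ be the infimum of $\mathcal J$ plus the following penalties:

- For $i\le j$, take $h_i=C^{1/2}z_i$ and pay $\|z_i\|^2/c_i$.
- For $i>j$, take $h_i$ to be a combination of the $\psi$'s in half $i$, and pay $2\sigma^2$ times the squared norm of its coefficients.

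Since $\tau\le1$, we have $W(\phi_x)\le2L_0$. We will show that $\mathbb EL_{j-1}\le\mathbb EL_j$ for every $j$.

*One replacement.* Condition on the halves after $j$ and fix their coefficients. Minimizing over $z_1,\dots,z_{j-1}$ leaves a quadratic function $\Psi$ of $h=h_j$. Its quadratic part is
$$\tau\|h\|^2+\inf_z\Big\{\Big\|h+\sum_{i<j}C^{1/2}z_i\Big\|^2+\sum_{i<j}\Big(\tau\|C^{1/2}z_i\|^2+\frac{\|z_i\|^2}{c_i}\Big)\Big\}.$$
Put $s=\sum_{i<j}c_i$ and substitute $z_i=-c_iC^{1/2}(\mathrm{Id}+sC)^{-1}h$. This bounds the quadratic part by $\langle h,Bh\rangle$, where
$$B=(\mathrm{Id}+sC)^{-1}+2\tau\,\mathrm{Id}.$$

For $u,\lambda\ge0$, the map $\beta\mapsto\beta/(1+u\beta\lambda)$ is subadditive on $[0,\infty)$. So the function $\rho$ of Lemma 2 satisfies
$$\rho(u)\le2\sigma^2+\omega(s+u)+2\tau\,\omega(2\tau u).$$
Write $\Gamma(u)=\gamma(u)+2\sigma^2u$, which is concave and strictly increasing. Lemma 2 applies with $N=b/2$ and precision $c_j$, provided that
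$$\Gamma(s+c_j)-\Gamma(s)\le b/8\qquad\text{and}\qquad\gamma(2\tau c_j)\le b/8.\tag{5}$$
Minimize its conclusion over $z$ and over the coefficients we fixed. The expectation of an infimum is at most the infimum of the expectations, so $\mathbb EL_{j-1}\le\mathbb EL_j$.

*Choice of the $c_j$.* By assumption, the second condition in (5) holds whenever $c_j\le2c/m$. For $j\le m$, let $c_j$ be the largest number in $(0,2c/m]$ that satisfies the first condition.

We claim that $\sum_{j\le m}c_j\ge c$. This is clear if at least $m/2$ of these numbers equal $2c/m$. Otherwise at least $m/2$ of them increase $\Gamma$ by exactly $b/8$. Then $\Gamma(\sum_{j\le m}c_j)\ge n/16\ge\Gamma(c)$, and the claim follows.

For $j>m$, take $c_j=c/m$. Now $s\ge c$, so concavity gives $\Gamma(s+c/m)-\Gamma(s)\le\Gamma(c)/m\le b/16$. Thus (5) holds for every $j$.

*The final problem.* In $L_{2m}$, take $z_j=0$ for $j\le m$ and $z_j=\frac cmC^{1/2}(\mathrm{Id}+cC)^{-1}\psi_x$ for $j>m$. This gives
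$$L_{2m}\le(1+\tau/m)\|(\mathrm{Id}+cC)^{-1}\psi_x\|^2+c\langle\psi_x,C(\mathrm{Id}+cC)^{-2}\psi_x\rangle\le2\omega(c,x).$$
So $\mathbb EW(\phi_x)\le4\omega(c,x)$, and Lemma 1 finishes the proof. ∎

**Proof of Corollary 1.** Both conditions of Theorem 2 hold for $c=n/(64\sigma^2)$. Also $\omega(c,x)\le64\,\omega(n/\sigma^2,x)$. Finally,
$$v(x)=\Big\langle\psi_x,\Big(\mathrm{Id}+\sigma^{-2}\sum_i\psi_{x_i}\otimes\psi_{x_i}\Big)^{-1}\psi_x\Big\rangle .$$
As in Opper and Vivarelli (1999), Jensen's inequality for the inverse gives $\mathbb Ev(x)\ge\omega(n/\sigma^2,x)$. ∎

## D Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Fix $a\in\mathbb R^n$. By (2) and Lemma 1, it suffices to show $\mathbb EW(\phi_a)\le\frac4q\sum_ia_i^2e_i$.

For the analysis only, give each point an independent uniform color in $\{0,1\}$. Write $\phi_a=\phi^0+\phi^1$ according to color. Within each block, divide the points of color 1 independently and uniformly into $q$ groups.

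Let $R_I$ be the average of $Q_S$ over the $q$ groups $S$ in block $I$, and let $\bar R=\frac1m\sum_IR_I$. Below, sums over $i$ range over points of color 0. Define
$$u_I=\sum_{i\in I}a_iR_I\phi_i+\frac1m(\mathrm{Id}-R_I)\phi^0 .$$
The range of $\mathrm{Id}-R_I$ lies in $V_I$, so $u_I\in V_I$. With $I(i)$ denoting the block of $i$,
$$u_I-\frac{\phi^0}m=\sum_ia_i\Big(\mathbb 1[i\in I]-\frac1m\Big)R_I\phi_i,\qquad\sum_Iu_I-\phi^0=\sum_ia_i(R_{I(i)}-\bar R)\phi_i .$$

Condition on the colors and the groups. The blocks of the points of color 0 remain independent and uniform, so both sums have independent centered terms. The conditional expectation of $W(\phi^0)$ is therefore at most
$$\sum_ia_i^2\cdot\frac1m\sum_I\Big(\|(R_I-\bar R)\phi_i\|^2+\tau\|R_I\phi_i\|^2\Big).$$

Now condition on the colors only. The $mq$ vectors $(Q_S-\bar R)\phi_i$ are exchangeable and sum to zero, so distinct ones have nonpositive expected inner product. Hence
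$$\mathbb E\|(R_I-\bar R)\phi_i\|^2\le\tfrac1q\,\mathbb E\|Q_S\phi_i\|^2 .$$
By convexity, $\mathbb E\|R_I\phi_i\|^2\le\mathbb E\|Q_S\phi_i\|^2$.

We have $\|Q_S\phi_i\|^2=\operatorname{Var}(y_i\mid y_S)$. Point $i$ has color 0 with probability $1/2$. Given this, a fixed group contains each other point independently with probability $1/(2mq)$. Since $\tau\le1/q$, we obtain
$$\mathbb EW(\phi^0)\le\frac1q\sum_{i=1}^na_i^2e_i .$$
The same holds for $\phi^1$ by symmetry. As $W$ is a nonnegative quadratic form, $W(\phi_a)\le2W(\phi^0)+2W(\phi^1)$. ∎

**Proof of Corollary 2.** Theorem 3 gives $\mathbb E\,\bar r\bar r^\top\preceq\eta\sigma^2\mathrm{Id}\preceq\eta A$.

For part 1, put $a=A^{-1}k_x$. Then $\mu(x)-k_x^\top\bar w=a^\top\bar r$, whose mean square is at most $\eta\sigma^2\|a\|^2$. Also $\sigma^2\|a\|^2\le\mathbb E(f(x)-a^\top y)^2=v(x)$. The claim follows because $f(x)-\mu(x)$ is centered and independent of $y$.

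For part 2, let the $\phi_i$ be the columns of $A^{1/2}$. Then $\bar w=A^{-1/2}(\mathrm{Id}-M)g$ and $\mathbb E\,MM^\top\preceq\eta\,\mathrm{Id}$. Put
$$Y=A^{-1/2}\dot AA^{-1/2},\qquad\tilde Y=(\mathrm{Id}-M)^\top Y(\mathrm{Id}-M),$$
so that $\mathcal I=\frac12\|Y\|_F^2$. Given $M$, the labels and probes are i.i.d., so $\tilde\ell'$ has mean zero. The variance formula for Gaussian quadratic forms gives
$$\mathbb E(\tilde\ell'-\ell')^2=\tfrac12\mathbb E\|\tilde Y-Y\|_F^2+\tfrac1{2l}\mathbb E\|\tilde Y\|_F^2 .$$

Since $Y-\tilde Y=M^\top Y+(\mathrm{Id}-M)^\top YM$ and $\|M\|\le1$,
$$\mathbb E\|\tilde Y-Y\|_F^2\le9\,\mathbb E\|YM\|_F^2\le9\eta\|Y\|_F^2 .$$
The total is at most $(9\eta+(2+18\eta)/l)\,\mathcal I\le(27\eta+2/l)\,\mathcal I$. ∎

## E Proof of Theorem 4

Apply the projections to $\phi_x$ in reverse order, and let $d_1,\dots,d_T$ be the components removed. By (1), the prediction is $a^\top y$, where $\phi_a=\sum_jd_j$.

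The first component is $d_1=P_I\phi_x$. By Pythagoras,
$$\|d_1\|^2=k(x,x)-v_I(x),\qquad\sum_{j\ge2}\|d_j\|^2\le v_I(x).$$
The vector $\sum_{i\in I}a_i\phi_i$ is the sum of $d_1$ and $N-1$ later components. By Cauchy–Schwarz,
$$(a_I^\top A_{I,I}a_I)^{1/2}\ge\sqrt{k(x,x)-v_I(x)}-\sqrt{Nv_I(x)}\ge\Big(\sqrt{7/8}-\sqrt{1/8}\Big)\sqrt{k(x,x)} .$$
The square of this constant exceeds $1/3$. The label noise alone contributes $\sigma^2\|a\|^2\ge\sigma^2a_I^\top A_{I,I}a_I/\lambda_{\max}(A_{I,I})$ to the mean squared error. ∎

## F Proof of Theorem 5

### F.1 Shuffled Partitions

Let the $\phi_i$ be the columns of $A^{1/2}$. Put $H_I=\sum_{i\in I}\phi_i\phi_i^\top$, $G=A/m$ and $\beta=4\log n$.

Since $\|\phi_i\|\le1$, the matrix Chernoff bound (Tropp, 2012, Lemmas 3.4 and 5.8) gives $\mathbb E\operatorname{tr}\exp(\theta H_I-(e^\theta-1)G)\le n$ for every real $\theta$. Apply Markov's inequality with $\theta=\pm1$. With probability $1-O(n^{-2})$, every block satisfies
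$$H_I\preceq2G+\beta\,\mathrm{Id},\qquad G\preceq2H_I+2\beta\,\mathrm{Id}.\tag{6}$$
Fix such a partition.

Let $L=\sqrt{\beta t}\ge\beta$, and let $\Pi$ project onto the eigenvectors of $G$ with eigenvalue above $L$. Since $\operatorname{tr}G\le b$, its rank is at most $b/L$. Write $g_s=M_sg$ and $\zeta_s=\|\Pi G^{1/2}g_s\|^2$.

*The large eigenvalues.* Because $H_IQ_I=0$, (6) gives $\|G^{1/2}Q_I\|^2\le2\beta$. For any fixed nonempty block sequence, $\zeta_s$ is therefore at most $2\beta$ times a chi-squared variable with at most $b/L$ degrees of freedom.

We use the bound $\Pr(\chi_j^2>2j+3u)\le e^{-u}$ (Laurent and Massart, 2000) with $u=(T+2)\log(2n)$. There are at most $(2n)^{T+1}$ nonempty sequences of length at most $T+1$. With probability $1-O(1/n)$, we have $\|g\|^2\le5n$, and all these sequences satisfy
$$\zeta_s\le2\beta(2b/L+3u).$$
In particular, this holds for the sequence chosen by the algorithm.

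*The small eigenvalues.* Let $J$ be the block chosen after $s\ge1$ updates, and put $d_s=g_s-g_{s+1}=P_Jg_s$. Split $d_s$ into $\Pi d_s$ and $(\mathrm{Id}-\Pi)d_s$. Then (6) gives
$$\|(r_s)_J\|^2=d_s^\top H_Jd_s\le6L\|d_s\|^2+6\|\Pi G^{1/2}d_s\|^2\le6L\|d_s\|^2+12(\zeta_s+\zeta_{s+1}).$$

The selection rule ensures $\|r_s\|^2\le m\|(r_s)_J\|^2$, and Pythagoras gives $\sum_s\|d_s\|^2\le\|g\|^2$. Hence
$$\frac1{nT}\sum_{s=1}^T\|r_s\|^2\le\frac{30L}t+\frac{96\beta}L+\frac{144\beta u}b .$$
Substituting $L$, $u$ and $T=tn/b$ proves part 1. ∎

### F.2 A Hard Partition

We build a set of blocks that keep passing large residuals to one another, so that the remaining blocks are never selected.

*A shift register.* Fix an integer $p\ge2$. Put $h=5p$, $R=2h+2$ and $\theta=\pi/(2h)$. Take an orthonormal basis $\alpha_0,\dots,\alpha_p,\beta_1,\dots,\beta_p$ of $\mathbb R^{2p+1}$. For $0\le j<R$, let $E_j$ be spanned by the following orthonormal vectors $e_{j,1},\dots,e_{j,p}$:

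- For $0\le j\le h$, let $e_{j,i}=\cos(j\theta)\alpha_i+\sin(j\theta)\beta_i$.
- For $h<j\le2h$, let $e_{j,1}=\beta_1$, and for $i\ge2$ let $e_{j,i}=\cos((j-h)\theta)\beta_i+\sin((j-h)\theta)\alpha_{i-1}$.
- For $j=R-1$, let $e_{j,1}=(\beta_1+\alpha_0)/\sqrt2$, and for $i\ge2$ let $e_{j,i}=\alpha_{i-1}$.

Projection from $E_j$ to $E_{j+1}$ sends $e_{j,i}$ to a multiple of $e_{j+1,i}$. For $j<2h$ the multiplier is at least $\cos\theta$. For $j=2h$ it is $1/\sqrt2$ when $i=1$, and one otherwise. Projection from $E_{R-1}$ to $E_0$ deletes the first coordinate and shifts the others down by one. The vector $\alpha_0$ is orthogonal to every $E_j$ except $E_{R-1}$.

Project a standard Gaussian vector onto any $E_j$ and continue cyclically. On its $i$-th visit to $E_{R-1}$, for $i\le p$, its $\alpha_0$-coordinate is a multiple of its initial coordinate along $e_{j,i}$. The multiplier is at least
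$$\tfrac12\cos^{2hp}\theta\ge\tfrac12(1-hp\theta^2)=\tfrac12(1-\pi^2/20)>\tfrac14 .$$

*The blocks.* For each type $u\in\mathbb Z_R$, take $N$ copies of the register, all mutually orthogonal. There are $R$ *active* blocks, indexed by $J\in\mathbb Z_R$. The space $V_J$ is the direct sum, over all types $u$ and all copies, of the orthogonal complement of $E_{J-u}$ in that register. Its dimension is $b=RN(p+1)$. Its *readouts* are the $N$ vectors $\alpha_0$ in the registers of type $J$, and they lie in $V_J$.

Add $R$ *idle* blocks. Each spans its own $b$-dimensional space, orthogonal to everything else, and has $N$ orthogonal readouts of length $1/5$.

The *score* of a block is the sum of $\langle\phi,M_sg\rangle^2$ over its readouts $\phi$. We first analyze selection by largest score.

Initially, active scores have the law of $\chi_N^2$ and idle scores have the law of $\chi_N^2/25$. After active block $J$ is updated, only block $J+1$ among the active blocks has a nonzero score. Along the cyclic order from any starting block, and for $pR$ steps, this score is at least $1/16$ times a $\chi_N^2$ variable.

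These statements involve $O(p^3)$ chi-squared variables. For a suitable $N=O(\log p)$, all of them lie in $(0.9N,1.1N)$ with probability at least $0.99$. Since $0.9/16>1.1/25$, the rule then cycles through the active blocks for $pR$ steps. The idle scores do not change. The total score therefore stays above a fraction
$$\frac{0.9/25}{1.1\,(1+1/25)}>0.03$$
of its initial value.

*The matrix.* Complete the readouts of each block to an orthogonal basis of its space, using vectors of length $\delta$. Let $K$ be the Gram matrix of all these vectors, and let $A=K+\sigma^2\mathrm{Id}$.

The vectors within each block are linearly independent, so the block projections converge as $\sigma\to0$. If we then let $\delta\to0$, the squared block residuals converge to the scores. Only finitely many steps are involved, and all inequalities above are strict. For small enough positive $\delta$ and $\sigma$, the same conclusion thus holds for the Gauss–Southwell rule with probability at least $0.9$.

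The algorithm is invariant under rescaling $A$ and under orthogonal changes of coordinates within blocks. Every symmetric matrix is orthogonally similar to one with constant diagonal, and the block traces differ by a factor of at most $25$. We can therefore place the diagonal in $[1/25,1]$.

Finally, $m=2R$ and $n=mb=O(p^3\log p)$. The $pR$ steps make $p/2=\Omega((n/\log n)^{1/3})$ epochs. ∎
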